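# The Price of Layerwise Unbiasedness in Compressed Backpropagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbiased approximate backpropagation is usually obtained by making each layer's approximation unbiased given what the layer receives. We determine what this rule costs when one gradient is sent once through a pipeline of $L$ residual blocks with branches scaled by $L^{-1/2}$. For independent random Jacobians with any profile of coordinate scales, we find the optimal product of bits and variance, with and without the rule, up to universal constants. The rule loses a factor of order up to $L/\log L$, and this loss occurs for suitable power-law profiles. For a flat profile, width at least $L$, and a hard limit of a fixed number of bits per coordinate, the optimal second moment is $\exp(\Theta(\sqrt L))$ with the rule and $L^{\Theta(1)}$ without it. The separation extends to wide ReLU residual networks at Gaussian initialization, where the limit may fail with exponentially small probability. Our lower bound for layerwise schemes uses optimal transport and applies to every encoder. The scheme that beats it is exactly unbiased on every residual chain.

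## 1 Introduction

In pipeline-parallel training, the backward pass sends a gradient from each device to the preceding one. Compressing it without bias is attractive, because the usual guarantees of stochastic gradient descent then change only through the variance.

Bakong, Massoulié, Oyallon and Scaman (2026) develop this approach. They assume that each vector-Jacobian product (VJP) is replaced by a conditionally unbiased estimate, and they find the best such estimate for one linear layer. They leave open how to coordinate the estimates across layers. The underlying question is how cheap unbiased backpropagation through a deep network can be.

We answer this question for communication along random residual chains, and find that the layerwise assumption is itself an obstacle. Each block adds an increment of size $L^{-1/2}$ to the gradient. In exact backpropagation the variances of the increments add, for a total of order one. We show that under any layerwise unbiased compression with few bits, their *standard deviations* add, for a total of order $\sqrt L$. Optimization only needs the resulting gradients to be unbiased, and this weaker requirement can be met much more cheaply.

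**Contributions.** **(1)** We prove a transport inequality for repeated unbiased compression, valid for arbitrary codebooks and shared randomness. **(2)** We give an unbiased protocol that sketches paths according to how many residual branches they cross. **(3)** For independent random Jacobians, we prove matching upper and lower bounds in all four cases of the table below. **(4)** We prove the separation in its second row for ReLU networks at initialization, with their true forward pass.

| Width $n$, depth $L$ | Layerwise unbiased | Unbiased |
|---|---|---|
| Least bits × second moment, any profile | $\Theta(H_L)$ | $\Theta(d\log L)$ |
| Least second moment at a fixed $\beta$ bits per coordinate (flat profile, $n\ge L$, $L$ large) | $\exp(\Theta_\beta(\sqrt L))$ | $L^{\Theta(1/\beta)}$ |

The effective dimensions $d$ and $H_L$ are defined in Section 3. The second can be of order $Ld$. Earlier work is discussed in Section 6.

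## 2 Compressing Reverse-Mode Differentiation

Logarithms are natural. The positive constants $c,C$ may change from line to line and are universal unless they carry a subscript.

### 2.1 Gradient Computation on a Residual Chain

There are $L$ stages, each holding one residual block, numbered in the order of the backward pass. Starting from a fixed public unit vector $g_0\in\mathbb R^n$, backpropagation computes
$$g_l=(I+A_l)g_{l-1},\qquad l=1,\dots,L.$$
We consider two models with the branch scaling of Hayou et al. (2021).

**Model I (independent Jacobians).** Here $A_l=L^{-1/2}\operatorname{diag}(\sigma)Z_l$, where the *profile* $\sigma$ satisfies $\sigma_i>0$ and $\sum_i\sigma_i^2=1$. The entries of the matrices $Z_l$ are i.i.d., symmetric, of variance 1, and bounded by 2. The profile is *flat* if $\sigma_i=n^{-1/2}$. This is exactly the backward pass of a random linear residual network with a linear readout. For fixed $y$,
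$$\mathbb E(A_ly)_i^2=\frac{\sigma_i^2\|y\|^2}{L},\qquad \mathbb E|(A_ly)_i|\ge\frac{\sigma_i\|y\|}{2\sqrt L}.\tag{1}$$
The inequality follows from Hölder's inequality and $\mathbb E(Z_ly)_i^4\le4\|y\|^4$.

**Model II (ReLU network).** From a fixed input $h_L\ne0$, the forward pass is
$$h_{l-1}=h_l+L^{-1/2}V_l\operatorname{ReLU}(W_lh_l).$$
The $n\times n$ matrices $V_l,W_l$ have independent $\mathcal N(0,1/n)$ entries, and the output is $\langle g_0,h_0\rangle$. Then $A_l=L^{-1/2}W_l^\top D_lV_l^\top$, where $D_l$ is the diagonal matrix of ReLU gates.

### 2.2 Gradient Estimation on a Residual Chain

A *protocol* may use private coins and free shared seeds $\omega_1,\dots,\omega_L$. These are independent of one another and of the network. Stage $l$ computes a binary message $\Pi_l$ from $\Pi_{l-1}$, its own block, its private coins and $\omega_{\le l}$. Given $\omega_{\le l}$, its possible messages form a prefix-free set. The estimate $\hat g_l$ is a function of $(\Pi_l,\omega_{\le l})$, and $\hat g_0=g_0$.

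The message carries the whole gradient, including the part that follows the skip connection. Local computation is unrestricted.

**Definition 2.1.** A protocol is *unbiased* if $\mathbb E[\hat g_l\mid\text{network}]=g_l$ for all $l$. It is *layerwise unbiased* if, for all $l$,
$$\mathbb E[\hat g_l\mid\text{network},\ \hat g_{l-1},\ \omega_{<l}]=(I+A_l)\hat g_{l-1}.\tag{2}$$

The second property implies the first. Without shared seeds, (2) follows from Assumption 2.1 of Bakong et al. With shared seeds, we also condition on the randomness of earlier approximations, as they do in their Section 3. Any freshly sampled unbiased sketch followed by stochastic rounding satisfies (2). Its sampling law may depend on all earlier seeds, so (2) allows coordination across layers.

### 2.3 Variance and Communication

We consider protocols with finite second moments, and set
$$\bar b=\max_l\mathbb E|\Pi_l|,\qquad \mathcal M=\max_l\mathbb E\|\hat g_l\|^2.$$
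Bakong et al. compare methods by their cost per iteration times their total gradient variance. In Model I, the total variance of an unbiased $\hat g_l$ is $\mathbb E\|\hat g_l\|^2-1$, and $\mathcal M\ge(1+1/L)^L\ge2$. With cost measured in bits, their criterion at the worst stage is therefore $\bar b\mathcal M$, up to a factor of 2.

## 3 Optimal Trade-offs

**Average Budgets.** For a profile $\sigma$, define
$$d=\Big(\sum_i\sigma_i\Big)^2,\qquad H(t)=\sum_i\log\Big(1+\frac{\sigma_i}{t}\Big).$$
The function $t^2H(t)$ increases from $0$ to $\infty$. Let $t_L$ solve $Lt^2H(t)=1$, and put $H_L=H(t_L)$. Up to constants, $d$ is the rank at which the optimal unbiased sketch of the single matrix $\operatorname{diag}(\sigma)$ has bounded variance.

**Theorem 3.1 (Optimal cost).** *In Model I, for every $n\ge1$, $L\ge2$ and profile $\sigma$:*

1. *The infimum of $\bar b\mathcal M$ over layerwise unbiased protocols lies between $cH_L$ and $CH_L$.*
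2. *The infimum of $\bar b\mathcal M$ over unbiased protocols lies between $c\,d\log L$ and $C\,d\log L$.*

**Corollary 3.2 (Power laws).** *We always have $H_L\le Ld$. If $\sigma_i\propto i^{-\alpha}$ with $\frac12<\alpha<1$ and $n^{2\alpha-1}\ge L$, then $H_L\ge c_\alpha Ld$. For these profiles, layerwise unbiasedness multiplies the optimal cost by $\Theta_\alpha(L/\log L)$.*

*Proof.* Since $H(t)\le\sqrt d/t$, we have $t_L\ge1/(L\sqrt d)$. Hence $H_L=1/(Lt_L^2)\le Ld$.

For a power law, $\sqrt d\asymp_\alpha n^{1-\alpha}$, and $\sigma_i\asymp_\alpha n^{-\alpha}$ for $i\ge n/2$. Take $t=K/(L\sqrt d)$ with $K$ large in terms of $\alpha$. Then $\sigma_i\le t$ for $i\ge n/2$, so $H(t)\ge c_\alpha\sqrt d/t$ and $Lt^2H(t)\ge c_\alpha K\ge1$. Thus $t_L\le t$ and $H_L\ge Ld/K^2$. ∎

**Hard Budgets.** For a flat profile, both costs in Theorem 3.1 are of order $n\log L$. A small average budget can then be met by dropping most examples and sending the others precisely. When every message must be short, the two classes separate again.

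**Theorem 3.3 (Optimal second moment).** *Fix $\beta>0$. In Model I with a flat profile, let $n\ge L\ge L_0(\beta)$, and require every message to have at most $\beta n$ bits.*

1. *The infimum of $\mathcal M$ over layerwise unbiased protocols lies between $e^{c_\beta\sqrt L}$ and $e^{C_\beta\sqrt L}$.*
2. *The infimum of $\mathcal M$ over unbiased protocols lies between $L^{c/\beta}$ and $L^{C/\beta}$.*

**Theorem 3.4 (ReLU networks).** *Fix $\beta>0$. In Model II, let $L\ge L_0(\beta)$ and $n\ge2L$, and require $\mathbb P(|\Pi_l|>\beta n)\le e^{-\beta n}$ for every $l$.*

1. *Every layerwise unbiased protocol has $\mathcal M\ge e^{c_\beta\sqrt L}$, even if all encoders and decoders know the entire forward pass.*
2. *Some unbiased protocol has $\mathcal M\le L^{C/\beta}$.*

The next section presents the two main tools. Full proofs are in the Appendix.

## 4 Compression Strategies

### 4.1 First Strategy: Layerwise Unbiased Compression

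The obstruction is clearest when the increments do not depend on the incoming gradient.

**Proposition 4.1 (Standard deviations add).** *Suppose the stages hold independent vectors $\xi_l\sim\mathcal N(0,s_l^2I_n)$, that $\hat g_0=0$, and that (2) holds with right-hand side $\hat g_{l-1}+\xi_l$. If $\bar b\le\beta n$, then*
$$\mathbb E\|\hat g_L\|^2\ge\frac{n\,(s_1+\dots+s_L)^2}{4^\beta-1}.$$

The exact sum has second moment $n\sum_ls_l^2$.

*Sketch of proof.* We track how strongly $\hat g_l$ can be correlated with a standard Gaussian vector $G$. Conditionally unbiased noise does not reduce this correlation. Since $\hat g_l$ has few bits, $G$ remains uncertain given $\hat g_l$. The remaining uncertainty can be coupled to the next increment, which raises the correlation by an amount linear in $s_{l+1}$.

For backpropagation we need the following version. Call a random vector *sign-symmetric* if changing the signs of any fixed set of coordinates preserves its law. Let $\iota_l$ be $-\log\mathbb P(\hat g_l=y\mid\omega_{\le l})$, evaluated at $y=\hat g_l$. Since messages are prefix-free, $\mathbb E\iota_l\le\bar b$.

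**Lemma 4.2 (Transport inequality).** *Suppose the blocks are independent. Let $U\in\mathbb R^{m\times n}$ have orthonormal rows. Suppose that, for all $l$ and $y$, the vector $UA_ly$ is sign-symmetric and $\mathbb E|(UA_ly)_i|\ge s_i\|y\|$, where $s_i\ge0$. Put*
$$\Psi(\iota)=\min\Big\{\sum_is_ie^{-\delta_i}:\ \delta_i\ge0,\ \sum_i\delta_i\le\iota\Big\}.$$
*For any layerwise unbiased protocol, each $(\hat g_l,\omega_{\le l})$ can be coupled with a vector $G_l\sim\mathcal N(0,I_m)$, independent of $\omega_{\le l}$, so that $\Phi_l=\mathbb E\langle G_l,U\hat g_l\rangle$ satisfies $\Phi_0=0$ and*
$$\Phi_{l+1}-\Phi_l\ge\tfrac25\,\mathbb E\big[\|\hat g_l\|\Psi(\iota_l)\big],\qquad \big\|\mathbb E[G_l\mid\hat g_l,\omega_{\le l}]\big\|\le\sqrt{2\iota_l}.\tag{3}$$

### 4.2 Second Strategy: Sketching by Path Length

Reusing a mask across blocks avoids resampling the skip connection. It also creates bias, because a path can meet the same mask twice. We instead assign one mask to the first branch that a path crosses, an independent mask to the second, and so on.

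**Registers.** Divide the chain into segments of at most $K$ stages. At the start of a segment with incoming estimate $y$, use the shared seed to draw:

- a diagonal mask $R_0$ with $\mathbb E[R_0y\mid\text{past}]=y$;
- an independent order $k\in\{0,\dots,K\}$ with $\mathbb P(k\ge s)=2^{-s}$ for $s\le K$;
- given $k$, independent diagonal masks $R_1,\dots,R_k$ with mean $I$.

Initialize the registers $z=(z^{(0)},\dots,z^{(k)})$ to $(R_0y,0,\dots,0)$. Stage $l$ computes
$$x^{(0)}=z^{(0)},\qquad x^{(s)}=z^{(s)}+2R_sA_lz^{(s-1)}\quad(1\le s\le k).\tag{4}$$
It rounds $x$ to the new registers $z_l$ and sends them. The estimate is $\hat g_l=\sum_sz_l^{(s)}$. A stage performs $k$ VJPs, which is at most one on average.

**Rounding.** The seeds determine which $N$ coordinates of $x$ must be sent. Let $j\ge0$ be the least integer with $\|x\|\le2^j$. With private coins, round these coordinates independently and without bias to adjacent multiples of $2^j/\sqrt{NL}$. Each receives noise of variance at most
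$$\frac{1+\|x\|^2}{NL}.\tag{5}$$
The resulting integer vector has $\ell_1$ norm at most $N(\sqrt L+1)$, so it takes at most $(2e(2+\sqrt L))^N$ values. With a self-delimiting code for $j$,
$$|\Pi_l|\le CN\log L+C\log(2+j).\tag{6}$$

Let $T_l$ be the linear map applied to the registers before (4), with $z_0=g_0$. At the start of a segment it sums the registers and reinitializes them. Otherwise it is the identity. For the masks in use at stage $l$, put
$$\nu_l=\max_{1\le s\le k}\sum_i\sigma_i^2(R_s)_{ii}^2,$$
with $\nu_l=0$ if $k=0$, and with $\sigma_i^2=1/n$ in Model II.

**Proposition 4.3.** *This protocol is unbiased for arbitrary matrices $A_1,\dots,A_L$. In Models I and II,*
$$\mathbb E\big[\|z_l\|^2\mid\text{seeds}\big]\le2e\prod_{j\le l}\max(1,\|T_j\|^2)\Big(1+\frac{4\nu_j}{L}\Big).\tag{7}$$

The protocol does not satisfy (2). Once the masks are fixed, the same coordinates are discarded throughout a segment, and the resulting bias vanishes only on averaging over the seed.

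## 5 Conclusion & Future Work

For independent random residual Jacobians, unbiased backpropagation through $L$ stages costs order $\log L$ bits per effective coordinate on each link. Requiring unbiasedness at every layer can raise this to order $L$, however the layers coordinate. Under a hard budget, it turns polynomial growth of the second moment into stretched-exponential growth.

These results concern one gradient, one-way messages and random weights. The constants are large and unoptimized, and we report no experiments. Trained networks, joint compression of a batch, and interaction between stages remain open.

## 6 Related Work

**Unbiased Sketching.** Optimal unbiased low-rank approximation of one matrix is treated by Benzing et al. (2019), Barnes et al. (2025) and Bakong et al. (2026). Oktay et al. (2021) sample paths in a computational graph and observe that the variance can grow exponentially with depth. Our lower bounds cover all encoders, and distinguish the two notions of unbiasedness.

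**Paths in Residual Networks.** Grouping paths by the number of branches crossed follows Veit et al. (2016). Fagnou et al. (2025) truncate this expansion to parallelize backpropagation. Random truncation is a standard way to remove bias (Rhee and Glynn, 2015). Section 4.2 combines these ideas with one persistent mask per order. Its rounding step is in the style of Alistarh et al. (2017).

**Pipeline Compression.** Wang et al. (2022) and Kong et al. (2025) prove convergence with compressed pipelines by correcting errors over repeated visits to an example. They also compress the forward pass, which we do not.

**Repeated Quantization.** For scalar stochastic rounding, it is known that a small update creates variance linear in its size (Li et al., 2017; Yang et al., 2019). Proposition 4.1 shows that no vector code avoids the cumulative effect. Yang, Grover and Kar (2017) study how distortion accumulates when Gaussian vectors are summed along a network. Braverman, Garg and Woodruff (2020) prove a logarithmic memory bound for summing random signs. Lemma A.1 adapts their information measure to vector estimates and to products of matrices.

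**Optimal Transport.** Maximal correlation with a fixed law is known to be monotone in convex order; see Wiesel and Zhang (2023). We combine this fact with an entropy constraint, using a coordinate-by-coordinate coupling in the spirit of Talagrand (1996).

## A Proofs

We write $\mathsf h$ for differential entropy and $\gamma$ for the standard Gaussian law. We use three standard facts.

- **(F1)** Suppose $\int e^{\langle\theta,x\rangle}d\mu(x)\le e^{a\|\theta\|^2/2}$ for all $\theta$. Then the mean of any law $\alpha$ has squared norm at most $2a\,\mathrm{KL}(\alpha\|\mu)$. This follows from the variational formula for relative entropy.
- **(F2)** A real random variable $X$ with a density satisfies $\mathsf h(X)\le\log(2e\,\mathbb E|X|)$.
- **(F3)** Given $p_i\in[0,1]$, systematic sampling selects index $i$ with probability $p_i$ and selects at most $\lceil\sum_ip_i\rceil$ indices.

### A.1 Proofs of Section 4

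**Proof of Lemma 4.2.** Take any standard Gaussian $G_0$. Suppose $G=G_l$ has been constructed, and write $X=(\hat g_l,\omega_{\le l})$.

*Conditional law.* The vector $G$ is independent of the seeds, and given the seeds $\hat g_l$ takes countably many values. So the law $\alpha$ of $G$ given $X$ has density at most $e^{\iota_l}$ with respect to $\gamma$. Hence $\mathrm{KL}(\alpha\|\gamma)\le\iota_l$, and (F1) gives the second part of (3).

*Coupling.* Work conditionally on $X$. Let $\xi=UA_{l+1}\hat g_l$. Block $l+1$ is independent of $X$, so $\xi$ is sign-symmetric and $\mathbb E|\xi_i|\ge s_i\|\hat g_l\|$.

Let $m_i$ be a median of $G_i$ given $G_{<i}$, where subscripts now denote coordinates. The signs $\epsilon_i=\operatorname{sign}(G_i-m_i)$ are independent and uniform. We may therefore realize $\xi$ as $\xi_i=\epsilon_i|\xi_i'|$, where $\xi'$ is a copy of $\xi$ independent of $G$. Then
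$$\mathbb E[G_i\xi_i]=\mathbb E|\xi_i|\;\mathbb E|G_i-m_i|.$$
Let $\delta_i$ be the expected relative entropy of the law of $G_i$ given $G_{<i}$ with respect to $\mathcal N(0,1)$. The chain rule gives $\sum_i\delta_i\le\iota_l$. Moreover,
$$\mathsf h(G_i-m_i)\ge\mathsf h(G_i\mid G_{<i})\ge\log\sqrt{2\pi}-\delta_i.$$
By (F2), $\mathbb E|G_i-m_i|\ge\frac{\sqrt{2\pi}}{2e}e^{-\delta_i}\ge\frac25e^{-\delta_i}$. Thus
$$\mathbb E[\langle G,\xi\rangle\mid X]\ge\tfrac25\|\hat g_l\|\Psi(\iota_l).$$

*Gluing.* Draw $(\hat g_{l+1},\omega_{l+1})$ from its true conditional law given $(X,\xi)$, conditionally independently of $G$. The seed $\omega_{l+1}$ is independent of $(X,\xi)$, and hence of $(X,\xi,G)$. So $G$ is independent of $\omega_{\le l+1}$. By (2) and the tower property,
$$\mathbb E[U\hat g_{l+1}\mid X,\xi,G]=U\hat g_l+\xi.$$
Taking this $G$ as $G_{l+1}$ gives $\Phi_{l+1}=\Phi_l+\mathbb E\langle G,\xi\rangle$. ∎

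**Proof of Proposition 4.1.** Repeat the construction with $U=I$ and $\xi=\xi_{l+1}$, changing only the coupling. Since $G$ is independent of the seeds,
$$\mathsf h(G\mid X)\ge\mathsf h(\gamma)-\beta n\log2.\tag{8}$$
Talagrand's inequality (1996) states that $W_2(\alpha,\gamma)^2\le2\,\mathrm{KL}(\alpha\|\gamma)$. Expanding both sides gives a coupling of $Y\sim\alpha$ and $\zeta\sim\gamma$ with
$$\mathbb E\langle Y,\zeta\rangle\ge n+\mathsf h(\alpha)-\mathsf h(\gamma).$$
Apply this to the law of $2^\beta G$ given $X$, and set $\xi=s_{l+1}\zeta$. Averaging and using (8) gives $\mathbb E\langle G,\xi\rangle\ge n2^{-\beta}s_{l+1}$. Hence $\Phi_L\ge n2^{-\beta}\sum_ls_l$.

Gaussian laws maximize entropy at a given variance, so (8) also gives $\mathbb E\|G-\mathbb E[G\mid X]\|^2\ge n4^{-\beta}$. By Cauchy–Schwarz, $\Phi_L^2\le n(1-4^{-\beta})\,\mathbb E\|\hat g_L\|^2$. The two bounds on $\Phi_L$ give the claim. ∎

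**Proof of Proposition 4.3.** *Unbiasedness.* Fix the network, the past before a segment, and $k$. Rounding is conditionally unbiased and (4) is linear. So, given the masks, the mean of $z_l^{(s)}$ is
$$2^s\sum_{j_1<\dots<j_s\le l}R_sA_{j_s}\cdots R_1A_{j_1}R_0y,$$
where the indices lie in the segment. Each independent mask occurs once in each product, so averaging removes the masks. Register $s$ is present with probability $2^{-s}$. Summing over $s$ gives the expansion of $\prod_j(I+A_j)y$. Induction over segments proves unbiasedness.

*Second moment.* Fix the seeds, and write (4) at stage $j$ as multiplication by $I+E_j$. We claim that every positive semidefinite $P$ depending only on the weights of stages after $j$ satisfies
$$\big\|\mathbb E(I+E_j)^\top P(I+E_j)\big\|\le(1+4\nu_j/L)\,\|\mathbb EP\|.\tag{9}$$
In Model I, $E_j$ is centered and independent of $P$, and (1) gives $\mathbb E\|E_jz\|^2\le4\nu_j\|z\|^2/L$. This proves (9).

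In Model II, condition on $W_j$ and on the weights of later stages. This fixes $P$ and $D_j$, and leaves the columns of $V_j$ independent and centered. The cross terms in (9) therefore vanish. The conditional mean of $z^\top E_j^\top PE_jz$ has the form $\sum_i(D_j)_{ii}^2q_i$, where $q_i\ge0$ is the contribution of column $i$ with its gate open. Replacing $D_j$ by $I$ can only increase this. After the replacement, $E_j$ is independent of $P$ and again satisfies $\mathbb E\|E_jz\|^2\le4\nu_j\|z\|^2/L$. So (9) holds.

Now fix $l$. Set $P_l=I$ and $a_l=0$, and define backwards
$$P_{j-1}=T_j^\top(I+E_j)^\top\Big(P_j+\frac{\theta_j}{L}I\Big)(I+E_j)T_j,\qquad a_{j-1}=a_j+\frac{\theta_j}{L}.$$
Here $\theta_j$ is the average diagonal entry of $P_j$ over the coordinates rounded at stage $j$, or zero if there are none. By (5) and backward induction,
$$\mathbb E[\|z_l\|^2\mid\text{network},z_j]\le z_j^\top P_jz_j+a_j.$$
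The matrix $P_j$ depends only on stages after $j$, and $\mathbb E\theta_j\le\|\mathbb EP_j\|$. Let $\Gamma$ be half the right side of (7). By (9) and $(1+1/L)^L\le e$, every $\|\mathbb EP_j\|$ is at most $\Gamma$. Hence $\mathbb Ea_0\le\Gamma$, and (7) follows because $\|z_0\|=1$. ∎

### A.2 Proofs of Section 3: Layerwise Unbiased Protocols

**Theorem 3.1(1), lower bound.** Write $t=t_L$ and $H=H_L$. By (1), Lemma 4.2 applies with $U=I$ and $s_i=\sigma_i/(2\sqrt L)$. For $\delta\ge0$,
$$\log(1+\sigma_i/t)\le\delta+\log(1+\sigma_ie^{-\delta}/t)\le\delta+\sigma_ie^{-\delta}/t.$$
Therefore $\Psi(\iota)\ge t(H-\iota)_+/(2\sqrt L)$.

We may assume $\bar b\mathcal M\le H/8$. We have $\mathbb E\|\hat g_l\|\ge\|\mathbb E\hat g_l\|=1$. The Cauchy–Schwarz and Markov inequalities give
$$\mathbb E\big[\|\hat g_l\|\mathbf 1_{\{\iota_l>H/2\}}\big]\le\sqrt{2\bar b\mathcal M/H}\le\tfrac12.$$
Each increment in (3) is thus at least $tH/(20\sqrt L)$. Since $Lt^2H=1$, we get $\Phi_L\ge\sqrt H/20$. The second part of (3) gives $\Phi_L\le\sqrt{2\bar b\mathcal M}$. Hence $\bar b\mathcal M\ge H/800$. ∎

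**Theorem 3.1(1), upper bound.** With $t=t_L$, set
$$(p_i,\Delta_i)=\begin{cases}\big(\sigma_i/(tL),\ t\sqrt L\big),&\sigma_i\le t,\\ \big(1,\ \max(t,\ t^2\sqrt L/\sigma_i)\big),&\sigma_i>t.\end{cases}$$
At each stage, the fresh seed selects coordinate $i$ with probability $p_i$. If it is selected, round $(A_l\hat g_{l-1})_i/p_i$ without bias to an adjacent multiple of $\Delta_i$, and add the result to coordinate $i$ of the estimate. This satisfies (2).

The message lists the integers $k_i=(\hat g_l-g_0)_i/\Delta_i$ for the coordinates selected so far. Each takes at most $C(1+\log(1+|k_i|))$ bits.

Rounding a number $x$ adds variance at most $\min(\Delta_i|x|,\Delta_i^2)$. Put $q=\mathbb E\|\hat g_{l-1}\|^2\ge1$. By (1), the increment in coordinate $i$ has second moment at most
$$2\sigma_itq\quad\text{if }\sigma_i\le t,\qquad(\sigma_i^2/L+t^2)q\quad\text{if }\sigma_i>t.$$
Since $\min(\sigma_i,t)\le t\log(1+\sigma_i/t)/\log2$, these bounds sum to at most $4q/L$. The increments are centered given the past, so $\mathcal M\le e^4$.

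If $\sigma_i>t$, the same bounds give $\mathbb Ek_i^2\le2e^4\sigma_i^2/t^2$. If $\sigma_i\le t$, they give $\mathbb Ek_i^2\le2e^4\sigma_i/t$, and the coordinate is listed with probability at most $\sigma_i/t$. In both cases its expected cost is at most $C\log(1+\sigma_i/t)$. Thus $\bar b\le CH_L$. ∎

**Theorem 3.3(1), lower bound.** We prove a version that will also serve for Model II. Put $b=\beta n$, with $n\ge L$. Assume that Lemma 4.2 applies with $m\ge n/2$ and $s_i=1/(\pi\sqrt{nL})$, and that $\mathbb P(|\Pi_l|>b)\le e^{-b/2}$ for all $l$. These assumptions hold in Theorem 3.3, by (1).

Let $\mathcal E_l=\{\iota_l>2b\}$. Given the seeds, at most $2^b$ messages have length at most $b$. Hence
$$\mathbb P(\mathcal E_l)\le2^be^{-2b}+e^{-b/2}\le2e^{-b/2}.$$
Put $a_l=\mathbb E[\|\hat g_l\|\mathbf 1_{\mathcal E_l^c}]$ and $u=\frac25ms_1\ge c\sqrt{n/L}$. Jensen's inequality gives $\Psi(\iota)\ge ms_1e^{-\iota/m}$. Since $\iota_0=0$, (3) yields
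$$\Phi_1\ge u,\qquad\Phi_{l+1}\ge\Phi_l+ue^{-4\beta}a_l.$$
To bound $\Phi_l$ from above, use the second part of (3) outside $\mathcal E_l$. On $\mathcal E_l$, use Hölder's inequality and $\mathbb E\|G_l\|^4\le3n^2$. This gives
$$\Phi_l\le2\sqrt b\,a_l+2\sqrt{n\mathcal M}\,e^{-b/8}.$$
If the last term exceeds $u/2$, then $\mathcal M\ge ce^{\beta L/4}/L$. Otherwise $a_l\ge\Phi_l/(4\sqrt b)$ for $l\ge1$, so $\Phi_{l+1}\ge(1+c_\beta/\sqrt L)\Phi_l$. Since $\Phi_L\le\sqrt{n\mathcal M}$,
$$\mathcal M\ge\frac cL\Big(1+\frac{c_\beta}{\sqrt L}\Big)^{2(L-1)}.$$
In both cases $\mathcal M\ge e^{c_\beta\sqrt L}$ for large $L$. ∎

**Theorem 3.4(1).** Condition on the forward pass, meaning all vectors $W_lh_l$ and $V_l\operatorname{ReLU}(W_lh_l)$. Each matrix has been multiplied by one vector, which was determined by previously revealed products. The matrices therefore remain independent, and each retains its Gaussian law on the orthogonal complement of that vector.

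Almost surely $h_l\ne0$, so each $\operatorname{Tr}D_l$ is binomial with parameters $(n,\frac12)$. By the Hoeffding and Markov inequalities, with probability at least $\frac12$ we have, for all $l$,
$$\operatorname{Tr}D_l\ge n/4+1,\qquad\mathbb P(|\Pi_l|>\beta n\mid\text{forward pass})\le e^{-\beta n/2}.$$
Fix such a forward pass. Let $U$ have $m=n-L$ orthonormal rows orthogonal to $h_1,\dots,h_L$. Given $V_l$, the vector $UA_ly$ is centered Gaussian with covariance $\|D_lV_l^\top y\|^2I_m/(nL)$. In particular it is sign-symmetric.

Let $P$ project onto the orthogonal complement of $\operatorname{ReLU}(W_lh_l)$. Then $V_l^\top y$ is a fixed vector plus $n^{-1/2}\|y\|P\zeta$, where $\zeta\sim\gamma$. By symmetry and convexity, removing the fixed vector cannot increase $\mathbb E\|D_lV_l^\top y\|$. Jensen's inequality in a singular basis gives $\mathbb E\|D_lP\zeta\|\ge\sqrt{2/\pi}\,\|D_lP\|_F$. Also $\|D_lP\|_F^2\ge\operatorname{Tr}D_l-1\ge n/4$. Hence
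$$\mathbb E|(UA_ly)_i|\ge\frac{\|y\|}{\pi\sqrt{nL}}.$$
The preceding proof now applies conditionally. Summing the second moments over $l$ and averaging over the forward pass gives $\mathcal M\ge e^{c_\beta\sqrt L}/(2L)$, which suffices. ∎

**Theorem 3.3(1), upper bound.** Let $N=\lfloor pn\rfloor$, where $p\in(0,1)$ is small in terms of $\beta$. We maintain
$$\hat g_l=g_0+\frac{a_l}{N}z_l,\qquad z_l\in\mathbb Z^n,\quad\|z_l\|_1\le N,$$
starting from $a_0=\sqrt N$ and $z_0=0$. Let $a_l$ be the least number of the form $\sqrt N(1+1/L)^j$, with $j$ an integer, that is at least $a_{l-1}+\|A_l\hat g_{l-1}\|_1$. The vector
$$x=\frac{a_{l-1}z_{l-1}+NA_l\hat g_{l-1}}{a_l}$$
has $\ell_1$ norm at most $N$. Round it without bias to $z_l$, applying (F3) to the fractional parts of the $|x_i|$. Then $\|z_l\|_1\le N$, and (2) holds.

The rounding variance of $x_i$ is at most its distance to any integer. Also $\|x-z_{l-1}\|_1\le2N(a_l-a_{l-1})/a_l$. The variance added to $\hat g_l$ is therefore at most $2(a_l^2-a_{l-1}^2)/N$. Using (1) and summing gives
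$$\mathbb E\|\hat g_l\|^2\le2e\,\mathbb Ea_l^2/N.$$
Since $\mathbb E\|A_ly\|_1^2\le n\|y\|^2/L$, Minkowski's inequality yields
$$\sqrt{\mathbb Ea_l^2}\le\Big(1+\frac1L\Big)\Big(1+\sqrt{\frac{2en}{NL}}\Big)\sqrt{\mathbb Ea_{l-1}^2}.$$
Thus $\mathcal M\le2e^3\exp\big(2\sqrt{2enL/N}\big)\le e^{C_\beta\sqrt L}$.

There are at most $\binom{2n+N}{N}\le(3en/N)^N$ values of $z_l$, which is at most $2^{\beta n/2}$ for small $p$. Bounded entries give $a_l\le10n\,a_{l-1}$, so $j\le2L^2\log(10n)$. The pair $(z_l,j)$ fits in $\beta n$ bits for large $L$. ∎

### A.3 Proofs of Section 3: Unbiased Protocols

**Theorem 3.1(2), upper bound.** Use Section 4.2 with one segment and $R_0=I$. Register 0 equals the public vector $g_0$, so it is neither rounded nor sent. Draw each other mask by (F3) with $p_i=\min(1,\sigma_i\sqrt d)$, rescaling selected coordinates by $1/p_i$.

Each mask keeps at most $\lceil d\rceil$ coordinates, and $\nu_l\le1+\lceil d\rceil/d\le3$. By (7), $\mathbb E[\|z_l\|^2\mid\text{seeds}]\le C$. Since $\|\hat g_l\|^2\le(k+1)\|z_l\|^2$ and $\mathbb Ek\le1$, we obtain $\mathcal M\le C$. In (6), we have $\mathbb EN\le2d$ and $\mathbb Ej\le1+\mathbb E\|x\|\le C$. Hence $\bar b\le Cd\log L$. ∎

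**Theorem 3.3(2), upper bound, and Theorem 3.4(2).** For a small universal $c$, set
$$r=\lfloor c\beta n/\log L\rfloor,\qquad\mu=n/r,\qquad K=\lfloor L/(10\mu)\rfloor.$$
For large $L$ we have $1\le K\le r\le n$, and at most $20\mu+1$ segments are needed.

Each of $R_1,\dots,R_k$ keeps a uniform set of $\lceil r/k\rceil$ coordinates and rescales, so $\nu_l\le k\mu$. The mask $R_0$ keeps a uniform set of $r$ coordinates among those that the previous segment's masks retained, and rescales. It keeps them all if there are fewer than $r$. In the first segment it samples from all $n$ coordinates.

The registers occupy at most $2r+k\le3r$ coordinates. Hence $\|T_1\|\le\mu$, and $\|T_l\|^2\le9(k+1)$ after a segment of order $k$. Within that segment, $\prod_l(1+4\nu_l/L)\le e^{2k/5}$. The orders are independent, and
$$\mathbb E\big[(k+1)e^{2k/5}\big]\le\tfrac12\big(1-e^{2/5}/2\big)^{-2}<8.$$
By (7), both $\mathbb E\|z_l\|^2$ and $\mathcal M$ are at most $2e\mu^2\,72^{20\mu+1}\le L^{C/\beta}$.

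By (6), a message fits in $\beta n$ bits whenever its exponent satisfies $j\le n^2$. In Model I this always holds for large $L$, since one stage multiplies $1+\|z\|$ by at most $n^C$. In Model II, Markov's inequality bounds the failure probability by $L^{C/\beta}4^{-n^2}\le e^{-\beta n}$. ∎

For the remaining lower bounds, work in Model I. Collect all seeds and private coins in $\omega$. Put $S_l=(\Pi_l,\omega)$, and let $\mathcal F_l$ be generated by $\omega,Z_1,\dots,Z_l$. Then $S_l$ is a function of $(S_{l-1},Z_l)$.

**Lemma A.1.** *Let $K\ge2$ and $0\le s\le L-K$. Let $Y$ be a square-integrable function of $S_{s+K}$, and put $v=\mathbb E\|Y-\mathbb E[Y\mid\mathcal F_s]\|^2$. For square-integrable $\mathcal F_j$-measurable vectors $y_j$,*
$$\Big(\sum_{j=s+1}^{s+K}\mathbb E\langle Y,Z_jy_{j-1}\rangle\Big)^2\le\frac{16Kvw}{\log K}.$$
*Here one may take $w=\bar b$ if all $y_j$ are unit vectors. One may take $w=b\,\mathbb E\max_{s\le j<s+K}\|y_j\|^2$ if all messages have at most $b$ bits.*

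*Proof.* Let $u_j=\mathbb E[Y\mid\mathcal F_j]$, which is a function of $S_j$. For $k>s+K$, use the conventions $u_k=Y$ and $\Pi_k=\Pi_{s+K}$. Let $\eta_j^k$ be the random entropy of the conditional law of $\Pi_k$ given $\mathcal F_j$.

Denote the $j$-th summand by $c_j$. For $k\ge j$, the vector $Z_jy_{j-1}$ is $\mathcal F_j$-measurable and centered given $\mathcal F_{j-1}$. Therefore
$$c_j=\mathbb E\langle u_k-u_{j-1},Z_jy_{j-1}\rangle=\mathbb E\big\langle u_k-u_{j-1},\ \mathbb E[Z_j\mid\mathcal F_{j-1},\Pi_k]\,y_{j-1}\big\rangle.$$
By Hoeffding's lemma, (F1) applies to $Z_j$ with $a=4$ and the Frobenius norm. Given $\mathcal F_{j-1}$, the mutual information of $Z_j$ and $\Pi_k$ is $\mathbb E[\eta_{j-1}^k-\eta_j^k\mid\mathcal F_{j-1}]\ge0$. Cauchy–Schwarz thus gives
$$c_j^2\le8w_{jk}\,\mathbb E\|u_k-u_{j-1}\|^2,\qquad w_{jk}=\mathbb E\big[\|y_{j-1}\|^2(\eta_{j-1}^k-\eta_j^k)\big].$$

For each $k$, the sum of $w_{jk}$ over $s<j\le\min(k,s+K)$ is at most $w$. For unit vectors, the sum telescopes. In the second case, replace $\|y_{j-1}\|^2$ by its running maximum and sum by parts, using $0\le\eta_j^k\le b$.

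For a lag $0\le i<K$, orthogonality of martingale increments gives $\sum_j\mathbb E\|u_{j+i}-u_{j-1}\|^2\le(i+1)v$. Hence
$$\frac1{i+1}\Big(\sum_jc_j\Big)^2\le8v\sum_jw_{j,j+i}.$$
Sum over $i$. The harmonic sum is at least $\log K$, and $j+i$ takes fewer than $2K$ values. ∎

**Theorem 3.1(2), lower bound.** Apply Lemma A.1 to the whole chain with $Y=\hat g_L$ and $y_j=g_0$. By unbiasedness and independence,
$$\mathbb E\langle\hat g_L,Z_jg_0\rangle=\mathbb E\langle g_L,Z_jg_0\rangle=\mathbb E\langle A_jg_0,Z_jg_0\rangle=\sqrt{d/L}.$$
Since $v\le\mathcal M$, we get $\bar b\mathcal M\ge d\log L/16$. ∎

**Theorem 3.3(2), lower bound.** We test the estimate against a chain with amplified branches. Let $\lambda=\log L/(16000\beta)$, which lies in $[1,L]$ for large $L$. Define
$$\varphi_0=g_0,\qquad\varphi_l=(I+\lambda A_l)\varphi_{l-1},\qquad\psi_l=\mathbb E[\varphi_l\mid S_l],\qquad q_l=\mathbb E\|\psi_l\|^2.$$
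Unbiasedness and $\mathbb EA_l^\top A_l=I/L$ give
$$\mathbb E\langle\hat g_L,\psi_L\rangle=\mathbb E\langle g_L,\varphi_L\rangle=(1+\lambda/L)^L\ge e^{\lambda/2}.$$
Thus $\mathcal M\ge e^\lambda/q_L$. It suffices to prove $q_L\le e^{\lambda/2}$.

*A maximal inequality.* We use a forward and backward martingale decomposition, in the manner of Lyons and Zheng (1988). Write
$$\psi_l=\psi_{l-1}+f_l-r_l,\qquad f_l=\lambda A_l\psi_{l-1}.$$
The $f_l$ are martingale differences for $(\mathcal F_l)$. We have $\psi_l=\mathbb E[\psi_{l-1}+f_l\mid S_l]$. So the $r_l$ are reverse martingale differences for the decreasing $\sigma$-fields generated by $(S_l,Z_{l+1},\dots,Z_L)$. In particular,
$$q_l=(1+\lambda^2/L)q_{l-1}-\mathbb E\|r_l\|^2.$$
Consider a window $s<l\le s+K$ with $2\le K\le L/\lambda^2$. On it,
$$\sum_l\mathbb E\|f_l\|^2\le(e-1)q_s,\qquad\sum_l\mathbb E\|r_l\|^2\le e\,q_s.$$
Apply Doob's inequality to both sequences, writing a partial sum of the $r_l$ as the total minus a tail. This gives
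$$\mathbb E\max_{s\le l\le s+K}\|\psi_l\|^2\le\big(1+2\sqrt{e-1}+3\sqrt e\big)^2q_s\le81q_s.$$

*Growth over a window.* Take $Y=\psi_{s+K}$ and $y_j=\psi_j$ in Lemma A.1. The vector $Y$ is orthogonal to each $r_l$ in the window, so
$$q_{s+K}=\mathbb E\langle Y,\psi_s\rangle+\sum_l\mathbb E\langle Y,f_l\rangle.$$
Conditioning on $\mathcal F_s$ bounds the first term by $(q_{s+K}-v+q_s)/2$. Since $f_l=\lambda Z_l\psi_{l-1}/\sqrt{nL}$, the lemma bounds the sum by $\sqrt{v\kappa}$, where $\kappa=1296\beta q_s/\log K$. Therefore
$$q_{s+K}-q_s\le2\sqrt{v\kappa}-v\le\kappa.$$

*Conclusion.* Divide the chain into $\lceil2\lambda^2\rceil\le3\lambda^2$ windows of nearly equal length. For large $L$, their lengths lie between $\sqrt L$ and $L/\lambda^2$. Since $q_0=1$,
$$q_L\le\exp\big(7776\,\beta\lambda^2/\log L\big)\le e^{\lambda/2}.$$
Hence $\mathcal M\ge e^{\lambda/2}=L^{1/(32000\beta)}$. ∎
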